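# Finite LTL Query Checking via a Linear Helly Theorem for Taylor Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of executions of a system that must be examined in order to fill the propositional placeholders of a fixed query in finite linear-time temporal logic (Finite LTL). The bounds hold for *mergeable* queries, whose solutions can be combined by an idempotent cyclic operation. Mergeability is decidable, and for every other query, extending a partial solution is NP-complete. For a mergeable query and any set of executions over $n$ observable states, unsolvability is witnessed by $O(n)$ executions. Moreover, a randomized polynomial-time algorithm solves the query with an expected $O(n\log n)$ calls to a model checker that returns counterexamples. Some mergeable queries require $\Omega(n)$ executions and calls.

The underlying result is algebraic. If $A$ is a fixed finite idempotent Taylor algebra, then every family of subalgebras of $A^n$ with empty intersection has $O(n)$ members with empty intersection. If $A$ is not Taylor, $2^n$ members can be needed. In particular, for each finite constraint language on the tractable side of the Bulatov–Zhuk dichotomy, minimally unsatisfiable instances have a number of constraints linear in their number of variables.

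## 1 Introduction

Temporal-logic query checking was proposed by Chan [12] as a way to discover properties of a system. A query is a formula with placeholders, and a solution replaces them by propositional formulas so that the system satisfies the result. Huang and Cleaveland designed their tableau construction for Finite LTL [17] with this application in mind. They have given query-checking procedures for Kripke structures [16] and for finite sets of data streams [18].

Those procedures work on an explicit representation of the system. When the system is large or has infinitely many states, one would prefer to access it only through a model checker. The standard way to do so is the counterexample-guided loop [23]: propose a candidate that works on the executions seen so far, check it, and record any counterexample. However, a system with $n$ observable states admits exponentially many candidates, and the loop can take exponentially many rounds even on very simple queries.

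This paper shows that a careful choice of candidates reduces the expected number of rounds to $O(n\log n)$ for every fixed *mergeable* query, whatever the system. It also shows that if such a query has no solution, then $O(n)$ executions already rule out every candidate. The first bound is optimal up to the logarithm, and the second up to a constant. Mergeability is a decidable closure condition. Without it, extending a partial solution is NP-complete even when the executions are listed explicitly.

The proofs rest on an analogue of Helly's theorem on convex sets. Unsatisfiable sets of Horn clauses, of 2-clauses, and of linear equations all have unsatisfiable subsets whose size is linear in the number of variables, each for its own reason. We prove that this holds for relations of any arity over any fixed finite idempotent Taylor algebra, and that it characterizes Taylor algebras. By contrast, minimal non-3-colorable graphs can have quadratically many edges [24]. We are not aware of an earlier linear Helly bound for general Taylor algebras.

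Section 2 discusses related work, and Section 3 defines the problem and states the result on queries. Section 4 develops the algebraic tools. Section 5 proves the Helly theorem and gives the rule for choosing candidates. Section 6 combines this rule with the tableau construction and discusses the resulting algorithm, and Section 7 concludes.

## 2 Background

This section describes the work on which the paper builds.

Chan [12] studies CTL queries that have a strongest solution. Chockler et al. [13] consider several variants of the problem for LTL. Huang and Cleaveland [16, 18] translate the negated query into an automaton and search for substitutions that make its product with the system empty. Our concern is a different resource, the number of executions that have to be inspected.

Bulatov [8] and Zhuk [25] characterize the finite constraint languages whose constraint satisfaction problem (CSP) is tractable. Bulatov et al. [10] introduce CSPs whose relations are given by automata, and Kalampakas [20] proves these tractable in the presence of an edge operation. In these works the constraints are part of the input. Here they are hidden and may be exponentially numerous, as in linear programming with a separation oracle [14]. We use the Bulatov–Zhuk theorem as a subroutine, but the Helly theorem does not depend on it.

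Several ideas in our proofs come from the algebraic theory of CSPs. The chains of subalgebras in Section 4 are modeled on Zhuk's strong and linear subuniverses [26] and Brady's stable subalgebras [6]. Lemmas 3–5 are versions, for our definitions, of properties developed in [26]. Forks come from the compact representations of Bulatov and Dalmau [9] and Berman et al. [5], which apply to algebras with few subpowers. The argument about closed paths in Lemma 7 adapts the consistency arguments of Barto and Kozik [3] and Kozik [21]. The main new step is Theorem 3, which uses forks and an ordering of literals together to locate a point in a subpower of any Taylor algebra.

Finally, Bei et al. [4] measure the progress of trial-and-error algorithms by counting linear extensions of a partial order. We do the same, using the convexity argument of Kahn and Linial [19].

## 3 Finite LTL Queries

This section defines query checking and mergeability.

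### 3.1 Syntax and Semantics

Finite LTL [17] has the grammar
$$\phi ::= a \mid \lnot\phi \mid \phi\land\phi \mid \mathbf X\phi \mid \phi\,\mathbf U\,\phi .$$
It is interpreted over finite sequences of sets of atomic propositions, including the empty sequence $\varepsilon$. An atom holds if the sequence is non-empty and its first state contains the atom. The formula $\mathbf X\phi$ holds if the sequence is non-empty and its tail satisfies $\phi$. The operator $\mathbf U$, and with it $\mathbf F$ and $\mathbf G$, ranges over all suffixes, including $\varepsilon$. Thus $\lnot\mathbf X\,\mathit{true}$ holds only of $\varepsilon$.

**Definition 1 (Query Checking).** A *query* $\phi$ is a formula over a finite set $P$ of propositions and a disjoint finite set $V$ of *placeholders*. An *instance* for $\phi$ consists of:

- a set $O$ of $n$ *observations*, which are subsets of some finite $\mathcal{AP}\supseteq P$, with $\emptyset\in O$;
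- a *system* $\Pi\subseteq O^*$, whose elements are called *executions*;
- a possibly empty list of *prescriptions* of the form $\tau(o)=v$, with $o\in O$ and $v\subseteq V$.

A *table* is a map $\tau\colon O\to 2^V$. The formula $\phi[\tau]$ replaces each placeholder $\mathsf x$ by a propositional formula that is true at $o\in O$ exactly when $\mathsf x\in\tau(o)$. A *solution* is a table that obeys the prescriptions and for which every execution satisfies $\phi[\tau]$.

The system need not be finite or regular. The query is fixed throughout, and hidden constants and polynomials may depend on it.

**Definition 2 (Model Checker).** Given a table $\tau$, a *model checker* for $\Pi$ either confirms that every execution satisfies $\phi[\tau]$ or returns one that does not. It may return the execution explicitly or as a straight-line program, that is, an acyclic grammar generating one word.

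### 3.2 Mergeability

It is convenient to pass from formulas to languages.

**Definition 3 (Sorted Languages and Combiners).** Let $\Lambda$ be a finite alphabet partitioned into *sorts*. The *shape* of a word is its sequence of sorts. A *combiner* $g$ of arity $r\ge2$ maps any $r$ letters of one sort to a letter of that sort. It is applied position by position to words of the same shape. We say that $g$:

- is *idempotent* if $g(a,\dots,a)=a$;
- is *cyclic* if $g(a_1,\dots,a_r)=g(a_2,\dots,a_r,a_1)$;
- *preserves* a language $L$ if $g(w_1,\dots,w_r)\in L$ for all $w_1,\dots,w_r\in L$ of the same shape.

A language is *mergeable* if some idempotent cyclic combiner preserves it.

For a query, take $\Lambda=2^{P\cup V}$, and put two letters in the same sort when they agree on $P$. Each observation $o$ then determines a sort, and we identify a table with the map sending $o$ to the letter $(o\cap P)\cup\tau(o)$ of that sort. Applying this map to an execution $\pi$ gives a word $\tau(\pi)$.

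For $v\subseteq V$, let $\phi^v$ be obtained by reading placeholders as atoms and replacing each $\mathsf x\in v$ by $\mathsf x\lor\lnot\mathbf X\,\mathit{true}$. Let $L_v\subseteq\Lambda^*$ be its set of models. We call the query *mergeable* if every $L_v$ is mergeable.

**Lemma 1 (Queries as Languages).** *If $\tau(\emptyset)=v$, then $\pi\models\phi[\tau]$ iff $\tau(\pi)\in L_v$.*

*Proof.* A propositional formula is evaluated at the first state of a non-empty sequence, and at $\emptyset$ on the empty sequence [17, Section 3.3]. This proves the claim for placeholders, and structural induction gives the rest. ∎

**Example 1 (Mergeable Queries).** A query whose placeholders occur only positively is mergeable by union. The query
$$\mathbf G((\mathsf x\land\mathbf X\mathsf x)\to\mathbf F\,\mathit{err})\land\mathbf G(\mathit{req}\to(\mathsf x\lor\mathbf X\mathsf x))$$
is mergeable by majority vote, since on each shape it amounts to a set of clauses with at most two literals.

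The following theorem is proved in Section 6.

**Theorem 1 (Query Checking with Few Counterexamples).** *It is decidable whether a Finite LTL query is mergeable. For each fixed query $\phi$ the following hold.*

1. *If $\phi$ is mergeable, then every unsolvable instance remains unsolvable when $\Pi$ is replaced by a suitable subset of $O(n)$ executions.*
2. *If $\phi$ is mergeable, then a randomized algorithm, given $O$, the prescriptions and a model checker, finds a solution or reports that none exists. It is always correct and always runs in time polynomial in $n$ and the size of the counterexamples. It calls the model checker $O(n\log n)$ times in expectation and $O(n^2)$ times in the worst case.*
3. *If $\phi$ is not mergeable, then solvability is NP-complete for instances, with prescriptions, whose system is an explicit finite list.*

## 4 Stable Subalgebras

This section establishes the algebraic facts used later. All algebras are finite and idempotent, and subalgebras are non-empty.

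### 4.1 Taylor Algebras

An algebra is *Taylor* if it has a cyclic term operation of arity at least 2. It is *minimal Taylor* if no proper subclone of its term operations is Taylor. A *weak near-unanimity* (WNU) operation satisfies $w(y,x,\dots,x)=w(x,y,\dots,x)=\dots=w(x,\dots,x,y)$. Cyclic operations are WNU operations.

A subalgebra of a product is *subdirect* if it projects onto each factor. We regard a binary relation as a bipartite graph, and call two elements *linked* if they lie in the same connected component. A subalgebra $C$ of $B$ is *3-absorbing by* a ternary term $t$ if $t(a,b,c)\in C$ whenever $a,b,c\in B$ and at least two of them lie in $C$.

**Theorem 2 (Known Results).**

1. *An algebra $A$ is Taylor iff it has a WNU term operation, iff it has cyclic term operations of all prime arities exceeding $|A|$. Otherwise, some subalgebra has a two-element quotient whose operations are all projections* ([2, 22]; see [26, Corollary 3]).
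2. *If $A$ is Taylor and $A^2$ has a proper subdirect subalgebra that is connected as a bipartite graph, then $A$ has a proper 3-absorbing subalgebra* [1, Corollary 4.5].
3. *Every Taylor algebra has a minimal Taylor reduct. Subalgebras, finite powers and quotients of minimal Taylor algebras are minimal Taylor. In a minimal Taylor algebra, all 3-absorbing subalgebras are 3-absorbing by one common term* [1, Section 5].
4. *The CSP of a finite set of relations on a finite domain is solvable in polynomial time if a WNU operation, not necessarily idempotent, preserves the relations. Otherwise it is NP-complete* [8, 25].

Fix a minimal Taylor algebra $A$. Unless stated otherwise, the algebras below are quotients of subalgebras of finite powers of $A$.

Apply Theorem 2(3) to the product of all subalgebras of $A$, and let $f$ be the common term obtained. If $C$ is 3-absorbing in a subalgebra $B$ of $A$, then its preimage is 3-absorbing in that product. Hence $C$ is 3-absorbing in $B$ by $f$.

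We write $C\trianglelefteq B$ when $C$ is 3-absorbing in $B$ by $f$, allowing $C=B$.

**Definition 4 (Free and Basic Algebras).** An algebra is *absorption-free*, or *free* for short, if it has no proper 3-absorbing subalgebra by any term. It is *basic* if it is free, simple, and has at least two elements.

If $C\trianglelefteq B$ and $h$ is a homomorphism on $B$, then $h(C)\trianglelefteq h(B)$. Consequently,
$$C\trianglelefteq B\text{ and }h(B)\text{ free}\quad\Longrightarrow\quad h(C)=h(B).\tag{1}$$

**Lemma 2 (Free Algebras).**

1. *Quotients and finite products of free algebras are free.*
2. *Let $X$ be free, $Y$ basic, and $R$ subdirect in $X\times Y$. Then $R=X\times Y$, or $R$ is the graph of a homomorphism from $X$ onto $Y$.*

*Proof.* Preimages of 3-absorbing subalgebras are 3-absorbing, which settles quotients. Suppose $C$ is 3-absorbing in a product $X\times X'$ of free algebras. Its first projection is 3-absorbing and so equals $X$. By idempotence each of its fibers is 3-absorbing in $X'$ and so equals $X'$.

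For Part 2, being linked in $R$ is a congruence on $Y$. If it is equality, then $R$ is a graph. Otherwise $R$ is connected. In that case
$$\{((x,y),(x',y'))\mid (x,y')\in R,\ (x',y)\in R\}$$
is a connected subdirect relation on the free algebra $X\times Y$. It is full by Theorem 2(2), and hence so is $R$. ∎

### 4.2 Stability

We now describe the subalgebras to which the search for a candidate will be confined.

**Definition 5 (Steps and Stability).** There is an *absorbing step* from $B$ to $C$ if $C\trianglelefteq B$. There is a *fiber step* if $C=h^{-1}(u)$ for a homomorphism $h$ from $B$ onto a basic algebra. We call $C$ *stable in* $B$ if a chain of steps leads from $B$ to $C$. A *stable box* in $\prod D_i$ is a product $\mathbf B=\prod B_i$ with each $B_i$ stable in $D_i$. The $B_i$ are its *sides*.

**Lemma 3 (Properties of Stability).** *Let $Y$ be basic.*

1. *If $C$ is stable in $B$ and $h\colon B\to Y$ is a surjective homomorphism, then $h(C)$ is $Y$ or a singleton.*
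2. *If two stable subalgebras of $B$ meet, their intersection is stable in each of them.*
3. *Let $R$ be subdirect in $\prod D_i$ and meet the stable box $\mathbf B$. Then $R\cap\mathbf B$ is stable in $R$. For any surjective homomorphism $h\colon B_k\to Y$, the set $\{h(t_k)\mid t\in R\cap\mathbf B\}$ is $Y$ or a singleton.*

*Proof.* For Part 1, follow the chain while the image is $Y$. An absorbing step keeps the image by (1). For a fiber step given by $\chi$, apply Lemma 2(2) to the image of $(\chi,h)$. The new image is $Y$ in the full case and a singleton in the other.

For Part 2, first suppose that $U$ and $U'$ are each one step below $G$ and that they meet. If $U'\trianglelefteq G$, then $U\cap U'\trianglelefteq U$. If $U'$ is a fiber of $h$, then by Part 1 either $U\subseteq U'$ or $h$ is surjective on $U$. In every case $U\cap U'$ is one step below $U$, and symmetrically one step below $U'$. Given chains $(C_i)$ and $(C'_j)$, apply this fact square by square to the grid of intersections $C_i\cap C'_j$.

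For Part 3, preimages of steps under surjective homomorphisms are steps. Thus each $R_i=\{t\in R\mid t_i\in B_i\}$ is stable in $R$. By Part 2 their intersection is stable in $R_k$, and so in $R$. Now apply Part 1 to $R_k$. ∎

The next lemma says that an absorbing step can be obstructed only by a single other coordinate.

**Lemma 4 (Binary Obstructions).** *Let $R$ be subdirect in $\prod D_i$ and meet the stable box $\mathbf B$. Let $C\trianglelefteq B_k$, and suppose no $t\in R\cap\mathbf B$ has $t_k\in C$. Then for some $i\ne k$, no $t\in R$ has both $t_i\in B_i$ and $t_k\in C$.*

*Proof.* For each $i\neq k$, fix a chain from $D_i$ to $B_i$. Choose a member $C_i$ of each chain so that $R$ misses the box $\mathbf C$ with sides $C_i$ and $C_k=C$, and so that this fails if any one $C_i$ is replaced by its predecessor $C_i^+$. Let $I$ be the set of $i\ne k$ for which $C_i$ has a predecessor. Subdirectness gives $I\ne\emptyset$.

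Take $t^0\in R\cap\mathbf B$. For $i\in I$, take $t^i\in R$ in the box obtained from $\mathbf C$ by enlarging $C_i$ to $C_i^+$.

Suppose the step at some $i\in I$ is a fiber step, with $C_i=h^{-1}(u)$. Let $W$ be the intersection of $R$ with the box obtained from $\mathbf C$ by enlarging $C_i$ to $C_i^+$ and $C$ to $B_k$. The set $W'=\{t\in W\mid t_k\in C\}$ contains $t^i$, and $W'\trianglelefteq W$. By Lemma 3(3) and (1), the map $t\mapsto h(t_i)$ has the same image on $W$ and $W'$. This image contains $u$, because $t^0\in W$. So $R$ meets $\mathbf C$, a contradiction.

All these steps are therefore absorbing. If $I$ contained distinct $i$ and $j$, then $f(t^0,t^i,t^j)$ would lie in $R\cap\mathbf C$. Hence $I=\{i\}$, and the claim follows from $B_i\subseteq C_i$. ∎

For fiber steps, a dependency inside a stable box forces the whole relation to be disconnected.

**Lemma 5 (Linked Elements).** *Let $R$ be subdirect in $E\times D$ and meet the stable box $Q\times B$. Let $h$ be a homomorphism from $B$ onto a basic algebra $Y$. Suppose $h(b)$ is the same for all $(a,b)\in R\cap(Q\times B)$. Then any $c,c'\in B$ that are linked in $R$ satisfy $h(c)=h(c')$.*

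*Proof.* First suppose that $c$ and $c'$ have a common neighbor and that $h(c)\ne h(c')$. The relation
$$T=\{(a,b,b')\mid(a,b),(a,b')\in R\}$$
is subdirect in $E\times D\times D$. Let $E=Q_0,\dots,Q_m=Q$ be a chain of steps. Put $T_j=T\cap(Q_j\times B\times B)$, which is non-empty, and $\eta(a,b,b')=(h(b),h(b'))$. We show by induction that $\eta(T_j)=Y^2$. For $j=m$ this contradicts the hypothesis.

Each component of $\eta$ takes at least two values on $T_0$, so it is surjective by Lemma 3(3). The image contains $(h(c),h(c))$ and $(h(c),h(c'))$, so it is not a graph. By Lemma 2(2) it is $Y^2$.

Now assume $\eta(T_j)=Y^2$. If $Q_{j+1}\trianglelefteq Q_j$, then $T_{j+1}\trianglelefteq T_j$, and (1) applies because $Y^2$ is free.

Otherwise $Q_{j+1}$ is a fiber of a homomorphism $\chi$ onto a basic algebra $X$. If $\chi(a)$ is constant on $T_j$, then $T_{j+1}=T_j$. If it is not, then by Lemma 3(3) the image of $T_j$ under $(\eta,\chi)$ is subdirect in $Y^2\times X$. Suppose this image were the graph of some $\gamma\colon Y^2\to X$. Whenever $T_j$ contains $(a,b,b')$, it also contains $(a,b,b)$ and $(a,b',b')$. Hence
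$$\gamma(\alpha,\alpha)=\gamma(\alpha,\beta)=\gamma(\beta,\beta)\quad\text{for all }\alpha,\beta\in Y.$$
Then $\gamma$ is constant, contrary to $|X|\geq2$. The image is therefore full, and $\eta(T_{j+1})=Y^2$.

This proves the lemma for elements with a common neighbor. Let $\rho$ be the relation on $D$ of having a common neighbor in $R$. It is a reflexive, symmetric subalgebra of $D^2$, and we have shown that $\rho\cap B^2\subseteq\ker h$. So $\rho$ itself satisfies the hypothesis of the lemma, with any fiber of $h$ as $Q$. The case already proved gives $(\rho\circ\rho)\cap B^2\subseteq\ker h$. Repeated squaring reaches the transitive closure of $\rho$. ∎

## 5 A Helly Theorem for Taylor Algebras

In this section we show how to find a point that a subalgebra of $A^n$ cannot lose without a measurable change. Write $\mathrm{pr}_i$ and $\mathrm{pr}_{ij}$ for projections.

**Definition 6 (Forks, Literals and Rankings).** Let $S\subseteq A^n$.

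1. A *fork* of $S$ is a triple $(k,s_k,t_k)$, where $s,t\in S$ agree at all coordinates before $k$. We allow $s=t$, so the forks determine each $\mathrm{pr}_kS$.
2. A *literal* is a pair $(i,K)$ with $K\subseteq A$. A tuple $t$ satisfies it if $t_i\in K$. One literal *implies* another *in* $S$ if every tuple of $S$ satisfying the first satisfies the second. Mutual implication divides the literals into *classes*, which implication partially orders.
3. A *ranking* for $S$ is a linear extension $\lambda$ of this partial order. We write $\lambda(\ell)$ for the position of the class of $\ell$.
4. A set $S'\subseteq S$ *respects* $\lambda$ if $\lambda(\ell)\le\lambda(\ell')$ whenever $\ell$ implies $\ell'$ in $S'$. We use the same term for a binary relation on coordinates $i,j$, considering only literals at those coordinates.

A *box test* asks whether $S$ meets a given product of subalgebras of $A$.

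**Theorem 3 (Common Point).** *Let $S$ be a subalgebra of $A^n$, and $\lambda$ a ranking for $S$. Some $z\in S$ belongs to every subalgebra $S'\subseteq S$ that has the same forks as $S$ and respects $\lambda$. Such a point can be computed from $\lambda$ in polynomial time using box tests.*

### 5.1 The Construction

Fix $S$ and $\lambda$, and put $D_i=\mathrm{pr}_iS$. The first lemma reduces Theorem 3 to a statement about binary relations.

**Lemma 6 (Stable Tuples).** *Let $S'\subseteq S$ be a subalgebra with the same forks as $S$. Let $z\in S$ be such that each $\{z_i\}$ is stable in $D_i$, and $(z_i,z_j)\in\mathrm{pr}_{ij}S'$ for all $i\neq j$. Then $z\in S'$.*

*Proof.* Suppose not. Let $k$ be least such that $(z_1,\dots,z_k)$ is outside the projection $R$ of $S'$ to the first $k$ coordinates. Since $S'$ is subdirect in $\prod D_i$, we have $k\ge2$. Put $y=(z_1,\dots,z_{k-1})$.

A chain from $D_k$ to $\{z_k\}$ contains a step from $B$ to $C$ such that $(y,c)\in R$ for some $c\in B$ but for no $c\in C$. If this step is absorbing, apply Lemma 4 to the box $\{z_1\}\times\dots\times\{z_{k-1}\}\times B$. It yields $i<k$ with $(z_i,z_k)\notin\mathrm{pr}_{ik}S'$, a contradiction.

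Otherwise $C$ is a fiber of some $h$. View $R$ as subdirect in $E\times D_k$, where $E$ is its projection to the first $k-1$ coordinates. By Lemma 3(3), $\{y\}$ is stable in $E$. On the elements $c\in B$ with $(y,c)\in R$, the map $h$ omits the value $h(z_k)$, so by the same lemma it is constant there.

Take one such $c$. Then $(k,c,z_k)$ is a fork of $S$, and hence of $S'$. So $c$ and $z_k$ are linked in $R$, and Lemma 5 gives $h(c)=h(z_k)$, a contradiction. ∎

Let $\mathcal R$ consist, for all $i\ne j$, of all subdirect subalgebras of $D_i\times D_j$ that are contained in $\mathrm{pr}_{ij}S$ and respect $\lambda$. We refer to $S$ and the members of $\mathcal R$ as *constraints*. A stable box $\mathbf B$ in $\prod D_i$ is *consistent* if every constraint, restricted to $\mathbf B$, projects onto $B_i$ at each of its coordinates $i$. The box $\prod D_i$ is consistent. The next two lemmas show that a consistent box with more than one point can be shrunk.

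**Lemma 7 (Absorbing Reduction).** *Let $\mathbf B$ be consistent, with some side that is not free. Then there is a consistent box $\mathbf B'\subsetneq\mathbf B$ with $B'_j\trianglelefteq B_j$ for all $j$.*

*Proof.* A *tree* is a finite conjunction of copies of constraints whose variable–constraint incidence graph is a tree. Each variable has an index in $\{1,\dots,n\}$ and occurs only at that coordinate. By consistency, any solution within $\mathbf B$ of a connected part of a tree, even a single variable, extends to a solution of the whole tree within $\mathbf B$. The same holds for $\prod D_i$.

A *path* is a tree formed from a sequence of constraints. Each has an entry variable and a different exit variable, and each exit is identified with the next entry. For a path $p$ from index $i$ to index $j$ and a set $C\subseteq B_i$, let $C+p$ be the set of final values of solutions within $\mathbf B$ whose initial value is in $C$. If $C\trianglelefteq B_i$, then $C+p\trianglelefteq B_j$.

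Consider the pairs $(i,C)$ with $C\trianglelefteq B_i$ and $C\ne B_i$. At least one exists, by the choice of $f$. Draw an edge from $(i,C)$ to $(j,C+p)$ whenever the latter is also such a pair. Fix $(i,C)$ in a strongly connected component that no edge leaves.

*Claim.* For every non-empty path $p$ from $i$ to $i$, the set $C+p$ meets $C$.

This is clear if $C+p=B_i$. Otherwise there is a path $q$, possibly empty, with $C+pq=C$. Hence
$$C+(pq)^mp=C+p\quad\text{for all }m.\tag{2}$$

Choose $a\in C$, and follow the infinite path $pqpq\cdots$ *without* restricting to $\mathbf B$. The sets of values reachable from $a$ form a sequence of literals whose ranks never decrease, so they eventually lie in one class. Two subsets of $D_j$ that give equivalent literals are equal. Thus for each entry or exit index $j$ there is a set $K_j\subseteq D_j$ that is the reachable set at every sufficiently late visit to $j$, and the literals $(j,K_j)$ are equivalent in $S$.

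Consecutive values along the path extend to a tuple of $S$. Membership in the sets $K_j$ is therefore the same at all entries and exits of any solution. Solutions starting at $a$ eventually lie in these sets, so $a\in K_i$. For large $m$, then, the path $(pq)^mp$ has an unrestricted solution that begins and ends at $a$.

Let $R$ be the relation of all unrestricted solutions of this path, with one coordinate for each variable. It is subdirect. It meets the stable box that restricts the initial variable to $C$ and every other variable to its side of $\mathbf B$.

Suppose no solution in this box ends in $C$. By Lemma 4, the restriction on one other variable already prevents the final value from lying in $C$. That variable is not the initial one, because of the solution from $a$ to $a$. It is not any other, because by consistency some solution within $\mathbf B$ ends at $a$. This contradiction and (2) prove the claim.

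Now replace $B_i$ by $C$ and *prune*: repeatedly replace a side by the projection of a constraint restricted to the current box, until nothing changes. Every non-empty side produced satisfies $B_j'\trianglelefteq B_j$. So it suffices to show that no side becomes empty.

By induction on the pruning, each side is the set of values of one variable in the solutions of a tree within $\mathbf B$, where certain marked variables of index $i$ must lie in $C$. Suppose such a tree had no solution, and take a minimal set of marks for which this holds.

- With at most one mark, consistency gives a solution.
- With two marks, the claim gives a solution of the path between them, and it extends to the tree.
- With three or more marks, remove three different marks in turn to obtain three solutions. Applying $f$ to them gives a solution obeying every mark.

Each case is a contradiction. ∎

**Lemma 8 (Fiber Reduction).** *Let $\mathbf B$ be consistent and have more than one point, and suppose all its sides are free. Then there is a consistent box $\mathbf B'\subsetneq\mathbf B$.*

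*Proof.* Choose $i$ with $|B_i|\ge2$. A maximal proper congruence gives a homomorphism $h$ from $B_i$ onto a basic algebra $Y$. Fix $u\in Y$.

By Lemma 2(2), for each $j$ the relation $\{(t_j,h(t_i))\mid t\in S\cap\mathbf B\}$ is full or is the graph of a homomorphism $h_j$. Put $B'_j=B_j$ in the first case and $B'_j=h_j^{-1}(u)$ in the second. The box $\mathbf B'$ is stable and strictly smaller than $\mathbf B$. Also
$$S\cap\mathbf B'=\{t\in S\cap\mathbf B\mid h(t_i)=u\},$$
and this set projects onto every $B'_j$.

Let $R\in\mathcal R$ be on coordinates $l,j$, and let $b\in B'_l$. We must find an $R$-neighbor of $b$ in $B'_j$. This is immediate if $B'_j=B_j$. Otherwise consider
$$\{(c,h_j(a))\mid(c,a)\in R\cap(B_l\times B_j)\}.$$
If this relation is full, we are done.

If it is not, it is the graph of a homomorphism $\psi$. Apply Lemma 5 with $Q=\psi^{-1}(u)$. It shows that elements of $B_j$ linked in $R$ have the same value under $h_j$.

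The two sides of a connected component of $R$ give literals that imply each other in $R$. They have equal rank, and so are equivalent in $S$. Therefore elements linked in $\mathrm{pr}_{lj}S$ are also linked in $R$.

Take an $R$-neighbor $a\in B_j$ of $b$, and a tuple $t\in S\cap\mathbf B'$ with $t_l=b$. Then $a$ and $t_j$ are linked in $\mathrm{pr}_{lj}S$. Hence $h_j(a)=h_j(t_j)=u$, and $a\in B_j'$. ∎

*Proof of Theorem 3.* Starting from $\prod D_i$, apply Lemmas 7 and 8 until a consistent box $\{z\}$ remains. Then $z\in S$, each $\{z_i\}$ is stable in $D_i$, and $z$ satisfies every member of $\mathcal R$. If $S'$ has the same forks as $S$ and respects $\lambda$, then its binary projections belong to $\mathcal R$. Lemma 6 gives $z\in S'$.

There are at most $n|A|$ reductions, and $\mathcal R$ has $O(n^2)$ members. Box tests with one or two singleton sides compute the unary and binary projections of $S$ within any of the boxes that arise. This suffices to list $\mathcal R$, to prune, and to carry out Lemma 8. For Lemma 7, try each pair $(i,C)$ until pruning succeeds. ∎

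### 5.2 The Helly Number

For an algebra $A$, let $H_A(n)$ be the least number $h$ such that every family of subalgebras of $A^n$ with empty intersection has a subfamily of at most $h$ members with empty intersection.

**Theorem 4 (Helly Theorem).** *Let $A$ be any finite idempotent algebra with $d\ge2$ elements. If $A$ is Taylor, then*
$$n+1\le H_A(n)\le(d^2+2^{d+1})\,n.$$
*If $A$ is not Taylor, then $H_A(n)\ge2^n$.*

*Proof.* For the upper bound, pass to a minimal Taylor reduct, which retains all subalgebras of $A^n$. Let $\mathcal F$ be a family with empty intersection. We select members of $\mathcal F$, writing $S$ for the intersection of those selected so far. Define
$$\Phi(S)=(\text{number of forks of }S)+2\cdot(\text{number of classes of }S).$$
Initially $S=A^n$ and $\Phi(S)\le(d^2+2^{d+1})n$. Neither count increases when $S$ shrinks. It suffices to show that while $S\ne\emptyset$, there is some $m\ge1$ such that selecting at most $m$ more members lowers $\Phi$ by at least $m$.

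If $S\cap T$ has fewer forks than $S$ for some $T\in\mathcal F$, select $T$. Otherwise form a graph on the classes of $S$, with an edge between distinct classes whenever the first implies the second in some $S\cap T$.

Suppose this graph were acyclic. A topological order would then be a ranking for $S$ respected by every $S\cap T$, and Theorem 3 would give a point common to all of $\mathcal F$. So the graph has a simple cycle, of length $m\ge2$. Select one member of $\mathcal F$ for each of its edges. The $m$ classes merge, and $\Phi$ falls by at least $2(m-1)\ge m$.

For the lower bound, take $a\neq b$ in $A$ and the $n+1$ conditions $t_1=a$, $t_1=t_2$, …, $t_{n-1}=t_n$, $t_n=b$.

If $A$ is not Taylor, Theorem 2(1) gives a subalgebra $B$ with a quotient $\{0,1\}$ whose operations are projections. The preimages in $B^n$ of the $2^n$ sets $\{0,1\}^n\setminus\{e\}$ are subalgebras. Their intersection is empty, and none can be omitted. ∎

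**Corollary 1 (Sparse Unsatisfiable Cores).** *Fix a finite constraint language on a finite domain that is preserved by a WNU operation. Each of its minimally unsatisfiable instances on $n$ variables has $O(n)$ constraints.*

*Proof.* Restricting the language to its core changes the satisfiability of no instance, and the core is preserved by an idempotent WNU operation. Each constraint then defines the empty set or a subalgebra of the $n$th power of a Taylor algebra. Apply Theorem 4; the case of a one-element core is trivial. ∎

### 5.3 Choosing Candidates

The proof of Theorem 4 has the whole family available. We now treat the case in which an adversary reveals one member at a time.

**Theorem 5 (Selection Rule).** *Let $A$ be a fixed minimal Taylor algebra. There is a randomized rule that selects a point of any subalgebra of $A^n$, in polynomial time using box tests, and has the following property. Suppose that in each round the rule selects a point of the current subalgebra $S$, and an adversary then replaces $S$ by a subalgebra of $S$ omitting that point. The number of rounds is always $O(n^2)$, and is $O(n\log n)$ in expectation.*

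*Proof.* The rule chooses a ranking $\lambda$ and returns the point given by Theorem 3. The adversary's subalgebra $S'$ must then lose a fork or acquire an implication contrary to $\lambda$. There are $O(n)$ forks and $N=2^{|A|}n$ literals, so any choice of rankings gives $O(n^2)$ rounds.

Let $e(S)\le N!$ be the number of rankings for $S$. We have $e(S')\le e(S)$. Indeed, a ranking for $S'$ yields one for $S$ when the classes of $S$ inside each class of $S'$ are ordered by a fixed ranking, and this map is injective.

For distinct classes $\alpha,\beta$, let $p(\alpha,\beta)$ be the fraction of rankings that put $\alpha$ before $\beta$. We claim that the relation $p(\alpha,\beta)>2/3$ is acyclic.

To see this, consider the polytope of order-preserving maps from the classes to $[0,1]$. It consists of one simplex of equal volume for each ranking. Let $c$ be its centroid. By Grünbaum's theorem [15], a closed half-space containing the centroid of a convex body contains at least a fraction $\exp(-1)>1/3$ of its volume. So $p(\alpha,\beta)>2/3$ implies $c_\alpha<c_\beta$, which proves the claim.

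Linear extensions can be sampled almost uniformly in polynomial time [7]. Using such samples, estimate all the $p(\alpha,\beta)$ so that, with probability at least $1/2$, every error is at most $1/12$. Call the round *good* in that event.

Let $\lambda$ be a topological order of the pairs whose estimate exceeds $3/4$. If these pairs contain a cycle, which cannot happen in a good round, take any ranking. Pairs ordered by implication have estimate 1, so $\lambda$ is a ranking in either case.

In a good round, $\lambda(\alpha)>\lambda(\beta)$ implies $p(\alpha,\beta)\le5/6$. Hence the adversary's reply loses a fork, merges classes, or satisfies $e(S')\le\frac56e(S)$. There are thus at most $O(n)+\log_{6/5}N!=O(n\log n)$ good rounds. Each round is good with conditional probability at least $1/2$, so the expected number of rounds is at most twice this bound. ∎

## 6 An Algorithm for Query Checking

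This section proves Theorem 1 and then discusses its scope.

### 6.1 The Construction

Let $L$ be a regular sorted language. Given observations with sorts, a table chooses for each observation a letter of its sort. Write $T_\pi$ for the set of tables with $\tau(\pi)\in L$. We first show how to perform box tests.

**Lemma 9 (Box Tests).** *Let $g$ be a cyclic combiner preserving $L$. Given executions $\pi_1,\dots,\pi_m$ as straight-line programs, and for each observation a $g$-closed subset of its sort, one can decide in polynomial time whether $\bigcap_j T_{\pi_j}$ contains a table with values in these subsets.*

*Proof.* Let $(Q,\Lambda,q_I,\delta,F)$ be an NFA for the complement of $L$. For $L_v$ one may take the tableau automaton of $\lnot\phi^v$ from [17]. Let $\delta_w\subseteq Q^2$ be the transition relation of a word $w$.

We define a constraint language on $\Lambda\cup2^{Q\times Q}\cup\{\bot\}$. With $U,U',U''$ ranging over subsets of $Q^2$, its relations are:

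- every $g$-closed subset of a sort;
- $\mathit{Let}_s=\{(a,U)\mid a\in s,\ \delta_a\subseteq U\}$, for each sort $s$;
- $\mathit{Cat}=\{(U,U',U'')\mid U\circ U'\subseteq U''\}$;
- $\mathit{Ok}=\{U\mid U\cap(\{q_I\}\times F)=\emptyset\}$.

Extend $g$ by
$$g(U_1,\dots,U_r)=\bigcup\{\delta_{g(w_1,\dots,w_r)}\mid w_1,\dots,w_r\text{ of one shape},\ \delta_{w_i}\subseteq U_i\text{ for all }i\},$$
and give it the value $\bot$ on all remaining tuples. The extension is cyclic. It preserves $\mathit{Let}_s$, by taking one-letter words, and $\mathit{Cat}$, by concatenating witnesses. It preserves $\mathit{Ok}$ because $\delta_{w_i}\subseteq U_i\in\mathit{Ok}$ implies $w_i\in L$, and $g$ preserves $L$. By Theorem 2(4), this CSP is solvable in polynomial time.

The empty execution is satisfied by all tables or by none. Put the other programs in Chomsky normal form, and introduce a variable for each observation and each nonterminal. Impose the given subsets on observations, $\mathit{Let}_s$ on terminal rules, $\mathit{Cat}$ on binary rules, and $\mathit{Ok}$ on start symbols.

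In any solution, the value of a nonterminal generating $\pi$ contains $\delta_{\tau(\pi)}$, so the table $\tau$ lies in every $T_{\pi_j}$. Conversely, any table of the required kind extends to a solution by using exactly these relations. ∎

The hardness result follows the standard algebraic method.

**Lemma 10 (Non-mergeable Languages).** *It is decidable whether a regular sorted language $L$ is mergeable. If it is not, then it is NP-hard to decide whether some table obeys given prescriptions and lies in $T_\pi$ for every $\pi$ in a given finite list.*

*Proof.* Let $D$ be the product of the sorts, and let $r>|D|$ be prime. Combiners act on $D$ componentwise, and compositions of combiners preserving $L$ preserve $L$. By Theorem 2(1), $L$ is therefore mergeable iff an idempotent cyclic combiner of arity $r$ preserves it. There are finitely many candidates, and testing each is an inclusion problem for regular languages.

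Suppose all candidates fail, and choose for each a shape on which it fails. Consider the following finite set of relations on $D$:

- agreement in component $s$, for each sort $s$;
- having value $a$ in component $s$, for each $a\in s$;
- for each chosen shape $s_1\cdots s_m$, the set of $(d^1,\dots,d^m)$ with $d^1_{s_1}\cdots d^m_{s_m}\in L$.

An operation preserving the first two kinds of relation acts componentwise and is idempotent. So no cyclic operation of arity $r$ preserves all three kinds. By Theorem 2(1) and (4), their CSP is NP-complete.

Given an instance of this CSP, create an observation $(y,s)$ of sort $s$ for each variable $y$ and each sort $s$. Identify observations as the agreement constraints demand. Constraints of the second kind become prescriptions, and those of the third kind become executions. This preserves solvability. ∎

*Proof of Theorem 1.* Decidability follows by applying Lemma 10 to each $L_v$.

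Suppose $\phi$ is mergeable. We treat each of the constantly many $v\subseteq V$ separately, adding the prescription $\tau(\emptyset)=v$. By Lemma 1 we may then work with $L=L_v$.

Extend an idempotent cyclic combiner for $L$ to $\Lambda\cup\{\bot\}$, with value $\bot$ on all new tuples. This gives a Taylor algebra. Let $A$ be a minimal Taylor reduct, and $g$ a cyclic term operation of $A$. On the sorts, each term operation of $A$ preserves $L$. Hence every non-empty $T_\pi$ is a subalgebra of $A^n$. So is the set $S_0$ of tables obeying the prescriptions, if it is non-empty.

For Part 1, apply Theorem 4 to $S_0$ and the sets $T_\pi$, the case of an empty member being trivial. Then take the union over $v$ of the executions selected.

For Part 2, start with $S=S_0$ and repeat the following while $S\neq\emptyset$.

1. Select $\tau\in S$ by the rule of Theorem 5.
2. Call the model checker, and return $\tau$ if it is confirmed.
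3. Otherwise replace $S$ by $S\cap T_\pi$, where $\pi$ is the counterexample.

If $S$ becomes empty for every $v$, report that there is no solution. No solution is ever discarded, so the algorithm is correct. Lemma 9 provides the emptiness and box tests, and Theorem 5 bounds the number of rounds.

For Part 3, choose $v$ with $L_v$ not mergeable and use Lemma 10. Represent each observation by the subset of $P$ defining its sort, together with a fresh proposition of its own, and prescribe $\tau(\emptyset)=v$. Membership in NP follows by guessing a table. ∎

### 6.2 Discussion of the Algorithm

**Lower bounds.** The query $(\mathsf x\land\mathbf X\mathbf X\,\mathit{true})\to\mathbf X\mathsf x$ is mergeable by majority vote. Take the executions $o_1o_2,\dots,o_{m-1}o_m$, and prescribe that $\mathsf x$ is true at $o_1$ and false at $o_m$. The instance is unsolvable, but removing any execution makes it solvable. An algorithm that is always correct must therefore see all of them. So Theorem 1(1) is optimal up to a constant, and Theorem 1(2) up to a logarithm.

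Without mergeability both bounds can fail badly. Consider the query
$$\mathbf F(\mathsf x\land\mathbf Xp)\lor\mathbf F(\lnot\mathsf x\land\mathbf Xq)$$
and observations $o_1,\dots,o_m$ containing neither $p$ nor $q$. Each execution $o_1c_1\cdots o_mc_m$ with $c_i\in\{\{p\},\{q\}\}$ excludes exactly one assignment to these observations. All $2^m$ executions are needed to witness unsolvability.

**The role of the selection rule.** Mergeability alone does not make the counterexample-guided loop fast. For the query $\mathbf F(\mathsf x\land\mathbf X\,\mathit{true})$, let the system contain one execution listing each half-size subset of $m$ observations. The table that makes $\mathsf x$ false exactly on one such subset fails only on the corresponding execution. A loop that proposes these tables is always consistent with its earlier counterexamples, yet takes $\binom m{m/2}$ rounds.

**Classes of systems.** Suppose the executions are given by a finite automaton or a context-free grammar, as for recursive programs over finite data. Intersecting with the tableau automaton and testing emptiness gives a polynomial-time model checker that returns straight-line programs. Mergeable queries are therefore solvable in polynomial time on such systems. A depth-first search over prescriptions lists all solution tables with polynomial delay.

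**Other linear-time logics.** Beyond Lemma 1, the proof uses only that the languages $L_v$ are effectively regular. Theorem 1 thus also holds for the linear-time $\mu$-calculus over finite sequences.

It extends as well to infinite executions and $\omega$-regular queries, including those of ordinary LTL, provided that counterexamples and explicit executions are given as lassos $uv^\omega$. For an $\omega$-regular $L$, the language $L'=\{u\#v\mid uv^\omega\in L\}$ is effectively regular [11]. Give $\#$ a sort of its own. A combiner preserves $L$ iff it preserves $L'$, since the failures of preservation form an $\omega$-regular set, which contains an ultimately periodic word if it is non-empty. Parts 2 and 3 then follow from the arguments for $L'$. Part 1 needs only that each non-empty $T_\pi$ is a subalgebra.

## 7 Conclusion

This paper has shown that subalgebras of powers of a finite idempotent algebra have a linear Helly number exactly when the algebra is Taylor, and has given an algorithmic form of that result. For a fixed mergeable Finite LTL query, it follows that $O(n)$ executions witness unsolvability and that an expected $O(n\log n)$ model-checking calls suffice, on any system with $n$ observable states.

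The algorithm has not been implemented. Its constants depend heavily on the query, and its box tests invoke a general CSP algorithm. It remains open whether the logarithmic factor can be removed, and whether $O(n\log n)$ calls can be achieved in deterministic polynomial time.
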